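\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Two-Facility Location Games with Public Locations and Private Ordinal Preferences: Constant Ratios for Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Facility Location Games with Private Ordinal Preferences}
\institute{}
\maketitle

\begin{abstract}
We study facility location games with ordinal preferences, introduced by Chan, Li and Wang. Agents have public locations on a line and private rankings of two facilities, and the distance to a second choice is multiplied by a known factor $\alpha\ge1$. For the cost objectives, discarding the rankings gives an $\alpha$-approximation, and every deterministic strategyproof mechanism has ratio $\Omega(\alpha)$. We ask whether the rankings are worth collecting at all, and show that they can remove the dependence on $\alpha$ entirely. We give randomized mechanisms, strategyproof in expectation, with ratio $8$ for the maximum cost and $255$ for the total cost, for every $\alpha$ and any number of agents. They use no payments or verification, and each agent is free to choose her facility. We also show that no distribution over deterministic strategyproof mechanisms has ratio $o(\alpha)$. Finally, for three facilities on a bounded interval, we prove that the ratio for the total cost cannot be bounded independently of the discount factors.
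\keywords{Facility location \and Mechanism design \and Randomization.}
\end{abstract}

\section{Introduction}
In a facility location game, a planner places facilities using information reported by self-interested agents, and seeks a \emph{strategyproof} mechanism that approximately minimizes their maximum or total cost \cite{PT}. Chan, Li and Wang \cite{CLW} introduced a version in which each agent ranks the facilities. With two facilities, an agent pays either her distance to her first choice or $\alpha$ times her distance to her second choice, whichever is smaller. The coefficient $\alpha\ge 1$ is called the discount factor.

Suppose that the locations are public and only the rankings are private. For both cost objectives, the mechanisms of \cite{CLW} never read the rankings. They are $\alpha$-approximate, and the lower bounds in \cite{CLW} show that no deterministic strategyproof mechanism improves on them by more than a constant factor. The information that distinguishes this model from the classical one thus appears to be of little use, even when preferences are very strong. We ask: \emph{can the planner gain more than a constant factor by asking the agents what they prefer?}

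\smallskip\noindent\textbf{Motivation.}
Suppose that two distant villages will each receive a school, and that the schools have different curricula. A family that prefers the other village's curriculum finds each mile to the local school $\alpha$ times as costly, so an efficient planner builds the local school near such families. But then every family would like to claim that it prefers the other curriculum. The report acts as an unverifiable claim to have weight $\alpha$.

Such a claim can nevertheless be tested. If the local school is built some way outside the village, a family that really prefers the other school goes there, and does not care how much farther the local school is moved. A family that was pretending follows the local school and pays for every additional mile. By moving a school away with small probability, and choosing how far to move it, the planner can therefore put a price on false claims.

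\smallskip\noindent\textbf{Our Contribution.}
We turn this observation into two mechanisms for two facilities on a line, with public locations and a known $\alpha$. Both are strategyproof in expectation. The first has ratio $\min\{\alpha,8\}$ for the expected maximum cost (Theorem~\ref{thm:max}), and the second has ratio $\min\{\alpha,255\}$ for the expected total cost (Theorem~\ref{thm:sum}). To our knowledge, no ratio $o(\alpha)$ was known for either objective. We have not optimized the constants, and the bounds improve on $\alpha$ only when $\alpha>8$ and $\alpha>255$, respectively.

The main difficulty is that our prices are public. Moving a facility affects everyone near it, so one price must deter all false claims at once, without deterring true ones. Its burden on the whole population must also stay within a constant factor of the optimum. We set the prices by potential functions of the set of claimants.

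Two lower bounds complement these results. First, every mechanism that is strategyproof in expectation must sometimes output a solution that is $\Omega(\alpha)$ times worse than the optimum. It follows that distributions over deterministic strategyproof mechanisms, including all randomized mechanisms that ignore the rankings, have ratio $\Omega(\alpha)$ (Theorem~\ref{thm:univ}). Second, for three facilities on a bounded interval with discount factors $(1,t,t^3)$, $t\ge3$, every mechanism that is strategyproof in expectation has ratio at least $t/60$ for the total cost (Theorem~\ref{thm:three}). Table~\ref{tab:1} collects the bounds for two facilities.

\begin{table}[htbp]
\centering
\caption{Upper bounds (UB) and lower bounds (LB) for two facilities with public locations and private preferences. The first column and the upper bounds in the second are from \cite{CLW}.}\label{tab:1}
\renewcommand{\arraystretch}{1.25}
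\begin{tabular}{|c|c|c|c|}
\hline
Objective & Deterministic & Universally SP & SP in expectation\\
\hline
~Maximum cost~ & ~UB: $\alpha$, LB: $\alpha/2$~ & ~UB: $\alpha$, LB: $\alpha/6$~ & ~UB: $\min\{\alpha,8\}$~\\
\hline
Total cost & ~UB: $\alpha$, LB: $\alpha/4$~ & ~UB: $\alpha$, LB: $\alpha/12$~ & ~UB: $\min\{\alpha,255\}$~\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is \cite{CLW}; see also its journal version \cite{CGLWZ}. Chan \emph{et al.} \cite{CLW} mention randomization as a future direction, and point out that the Proportional Mechanism of Lu \emph{et al.} \cite{LSWZ} is manipulable in their model. Recent progress on randomized mechanisms for two and three facilities \cite{AMS,Jia,MP} concerns identical facilities and private locations. Zhang and Li \cite{ZL} study agents with explicit weights.

Public locations with private preferences have also been studied for \emph{optional} preferences \cite{Sha,YWL}, where an agent uses only the facilities she accepts. In that model, Li \emph{et al.} \cite{LLYZ} obtain a deterministic $2.75$-approximation for the total cost. They compute two sites while ignoring the preferences, and then use the reports to assign the facilities to these sites. We start in the same way. In the ordinal model, however, the sites must also move in response to the reports, and this creates the incentive problem described above.

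Enforcing truthfulness by a rare inefficient outcome is an idea from virtual implementation \cite{AM}, and it is related to money burning \cite{HR}. Nissim, Smorodinsky and Tennenholtz \cite{NST} apply it to facility location. Their guarantee is additive, and their mechanism can force an agent to use the facility that fits her report. Our guarantees are multiplicative and need no such power. Our rule for the total cost uses the linear perturbation of Follow the Perturbed Leader \cite{KV}. Its stability analysis is in the spirit of the monotonicity arguments of Suggala and Netrapalli \cite{SN} for non-convex losses.

\section{Preliminaries}\label{sec:model}
The agents $N=\{1,\ldots,n\}$ have public locations $x_1\le\cdots\le x_n$ in $[0,1]$. Except in Section~\ref{sec:ex}, there are two facilities $F_1,F_2$. Agent $i$ privately knows the index $\sigma_i\in\{1,2\}$ of her first choice. Write $d(a,b)=|a-b|$. For facility locations $\mathbf y=\langle y_1,y_2\rangle$, her cost is
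$$c_i(\mathbf y)=\min\{d(x_i,y_{\sigma_i}),\ \alpha\, d(x_i,y_{3-\sigma_i})\}.$$
The objectives are the maximum cost $BC(\mathbf y)=\max_i c_i(\mathbf y)$ and the total cost $SC(\mathbf y)=\sum_i c_i(\mathbf y)$. As in \cite{CLW}, $\Gamma^\alpha$ denotes the problem with factor $\alpha$. We write $OPT$ for the optimal value of the objective under discussion.

A randomized mechanism maps the locations and the reported preferences to a distribution over $[0,1]^2$. It is \emph{strategyproof (SP) in expectation} if no agent can lower her expected cost by misreporting, whatever the others report. It is \emph{universally SP} if it is a fixed distribution over deterministic SP mechanisms. It is $r$-approximate if $\E[BC]\le r\cdot OPT$ (resp. $\E[SC]\le r\cdot OPT$) on every truthful profile. In particular, we take the expectation of the maximum, not the maximum of the expectations.

An agent's cost lies between her distance to the nearer facility and $\alpha$ times that distance. This gives the following fact.

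\begin{proposition}[\cite{CLW}]\label{prop}
Under either objective, the optimum of $\Gamma^1$ is at most that of $\Gamma^\alpha$, and an optimal solution of $\Gamma^1$ is $\alpha$-approximate for $\Gamma^\alpha$.
\end{proposition}

\noindent\textbf{Assignments and claimants.}
Each of our mechanisms forms two disjoint groups $C_1,C_2\subseteq N$ from the locations alone. An \emph{assignment} gives one facility to each group, so there are two assignments. Fix one of them. For an agent in $C_k$, the facility given to $C_k$ is \emph{local} and the other is \emph{remote}. She is \emph{matched} if her true first choice is local, and \emph{mismatched} otherwise. She is a \emph{claimant} if her reported first choice is remote. We write $H_k\subseteq C_k$ for the set of claimants in $C_k$.

Every agent $i\in C_1\cup C_2$ is matched under one assignment, say $A$, and mismatched under the other, say $B$. We will use the following observation.
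\begin{quote}
$(*)$ A misreport by $i$ adds her to the claimants under $A$, removes her from the claimants under $B$, and changes nothing else.
\end{quote}
Ties between the two assignments are always broken in a fixed order.

\section{Unknown Preferences}\label{sec:pre}
We treat the maximum cost in Section~\ref{sec:max} and the total cost in Section~\ref{sec:sum}. Section~\ref{sec:lb} shows that occasional bad outcomes are unavoidable under both objectives.

\subsection{Maximum Cost}\label{sec:max}
Let $T=x_n-x_1$, $C_1=\{i:x_i\le (x_1+x_n)/2\}$ and $C_2=N\setminus C_1$. For a nonempty set $H$ of agents, let $s(H)$ and $cen(H)$ be the length and the midpoint of the smallest interval containing their locations. Let $s(\emptyset)=0$ and $D=\max\{s(C_1),s(C_2)\}$. As observed in \cite{PT},
\begin{equation}\label{eq:D}
OPT\ge D/2 .
\end{equation}
Indeed, if $D>0$, the two ends of the longer group and the outer end of the other group are pairwise at least $D$ apart, and two of these three agents use the same facility.

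For $H\subseteq C_k$, define a site $X_k(H)$ and a potential $\psi(H)$ by
$$X_k(H)=\begin{cases}cen(C_k)&\text{if }H=\emptyset,\\ cen(H)&\text{otherwise,}\end{cases}\qquad
\psi(H)=\begin{cases}0&\text{if }H=\emptyset,\\ \frac{D+s(H)}{2}&\text{otherwise.}\end{cases}$$

\begin{lemma}\label{lem:mid}
Let $H\subseteq C_k$, $i\in C_k$ and $H'=H\cup\{i\}$. Then
\begin{enumerate}
\item[(a)] $0\le d(x_i,X_k(H))-d(x_i,X_k(H'))\le\psi(H')-\psi(H)$;
\item[(b)] $0\le \psi(H)\le D$ and $d(x_i,X_k(H))+\psi(H)\le 3D/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $H=\emptyset$, adding $i$ moves the site to $x_i$ from a point at distance at most $D/2$, and raises $\psi$ by $D/2$. Both claims follow. Otherwise, adding $i$ moves the site towards $x_i$, without passing it, by exactly $(s(H')-s(H))/2$. This gives (a). The point $cen(H)$ is at least $s(H)/2$ from both ends of $C_k$, so $d(x_i,cen(H))\le D-s(H)/2$. Together with $s(H)\le D$, this gives (b). \qed
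\end{proof}

When $\alpha>8$ and $T>8D>0$, let $lb$ be the rightmost location in $C_1$ and $rb$ the leftmost location in $C_2$. Then $rb-lb>6D$. Define
$$u=lb+\frac{rb-lb}{\alpha+1},\qquad v=rb-\frac{rb-lb}{\alpha+1},\qquad g=v-u>0,\qquad q=\frac{5D}{2g}.$$

\begin{mechanism}\label{mec:max}
If $\alpha\le 8$ or $D=0$, return an optimal solution of $\Gamma^1$, chosen from the locations alone. Otherwise, if $T\le 8D$, locate both facilities at $(x_1+x_n)/2$. In the remaining case, choose the assignment with the smaller score $\max\{s(H_1),s(H_2)\}$, and locate the facilities of $C_1$ and $C_2$, respectively,
\begin{itemize}
\item at $X_1(H_1)$ and $X_2(H_2)$, with probability $\frac1{1+q}$;
\item at $u+\psi(H_1)/q$ and $v-\psi(H_2)/q$, with probability $\frac q{1+q}$.
\end{itemize}
\end{mechanism}

\begin{theorem}\label{thm:max}
For $\Gamma^\alpha$ with public locations and private preferences, Mechanism~\ref{mec:max} is SP in expectation and $\min\{\alpha,8\}$-approximate under the maximum cost objective.
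\end{theorem}
\begin{proof}
In the first two cases the reports are ignored. The ratio is at most $\alpha$ if $\alpha\le8$, by Proposition~\ref{prop}. The cost is $0$ if $D=0$. In the second case the cost is $T/2\le4D\le 8\,OPT$. From now on, assume that $\alpha>8$ and $T>8D>0$.

\smallskip\noindent\emph{Strategyproofness.}
Consider $i\in C_1$; the argument for $C_2$ is symmetric. Since $\psi/q\le 2g/5$, the second outcome has both facilities in $[u,v]$. Since $v-lb=\alpha(u-lb)$, we have $v-x_i\le\alpha(u-x_i)$, so in that outcome she pays the distance to her true first choice. Using $qg=5D/2$, her expected cost is therefore $\frac{q(u-x_i)+K}{1+q}$, where
$$K=\begin{cases}
d(x_i,X_1(H_1))+\psi(H_1)&\text{if matched,}\\[2pt]
\min\{\alpha d(x_i,X_1(H_1)),\,d(x_i,X_2(H_2))\}+\frac{5D}2-\psi(H_2)&\text{if mismatched.}
\end{cases}$$
Only $K$ depends on the reports. Suppose that $i$ misreports.

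\textbf{Case 1.} The chosen assignment does not change. If $i$ is matched, she joins $H_1$. By Lemma~\ref{lem:mid}(a), $\psi(H_1)$ rises by at least the distance she saves. If she is mismatched, she leaves $H_1$. By Lemma~\ref{lem:mid}(a), the local site comes no closer, and $H_2$ is unchanged. In both situations $K$ does not decrease.

\textbf{Case 2.} The chosen assignment changes. The score is monotone in the sets of claimants, so by $(*)$ the change is from the assignment under which she is matched to the other one. By Lemma~\ref{lem:mid}(b), $K\le 3D/2$ before the change, and $K\ge 5D/2-D=3D/2$ after it.

\smallskip\noindent\emph{Approximation ratio.}
We first show that the first outcome has maximum cost at most $\frac{16}7OPT$. Let $s^*$ be the score of the chosen assignment. Matched agents pay at most $D\le 2\,OPT$, and mismatched agents pay at most $\min\{\alpha s^*/2,\,T\}$. This suffices if $OPT\ge 7T/16$.

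Suppose that $OPT<7T/16$. An optimal solution has a facility within $OPT$ of $x_1$ and a different one within $OPT$ of $x_n$. Assign them to $C_1$ and $C_2$, respectively. Each agent is at distance at least $T-D-OPT>OPT$ from her remote facility, so each mismatched agent is within $OPT/\alpha$ of her local one. This assignment thus has score at most $2\,OPT/\alpha$. Hence $\alpha s^*/2\le OPT$, as required.

In the second outcome, every agent pays at most $D+\frac{\alpha}{\alpha-1}g\le D+\frac87g$. By \eqref{eq:D}, its contribution to the expected maximum cost is at most
$$\frac{5D}{2g+5D}\Big(D+\frac87g\Big)\le\frac{20}7D\le\frac{40}7\,OPT.$$
The ratio is therefore at most $\frac{16}7+\frac{40}7=8$. \qed
\end{proof}

\subsection{Total Cost}\label{sec:sum}
Under the total cost, a price is counted once for every agent who bears it. Prices of the order of a group's diameter are then too expensive. We need a site that a single claim moves very little, and the probability of moving a facility away will now depend on the reports.

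Let $\langle z_1,z_2\rangle$ be an optimal solution of $\Gamma^1$ consisting of agents' locations, chosen from the locations alone. One exists because each facility can be put at a median of the agents it serves. Let $a_i=\min\{d(x_i,z_1),d(x_i,z_2)\}$. Until we state the mechanism, assume that $\alpha>255$ and $z_1\ne z_2$, and choose the unit of length so that
$$d(z_1,z_2)=138 .$$
The groups are $C_k=\{i:d(x_i,z_k)\le1\}$, with sizes $n_k\ge1$. Index them so that $n_1\ge n_2$. The reports of the agents outside $C_1\cup C_2$ will be ignored. Let $V_k=\sum_{i\in C_k}a_i$, and let $V_0$ be the sum of $a_i$ over the outside agents. By Proposition~\ref{prop},
\begin{equation}\label{eq:V}
V_0+V_1+V_2\le OPT .
\end{equation}
Put $L=140$ and $\rho(x,y)=\min\{\alpha d(x,y),L\}$. Then $\rho$ is a metric, and
\begin{equation}\label{eq:rho}
\rho(x,y)\ge 70\,d(x,y)\quad\text{whenever } d(x,y)\le2 .
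\end{equation}

\smallskip\noindent\textbf{The site of one group.}
Fix $k$ and let $P=\{x_j:j\in C_k\}$, which contains $z_k$. For $H\subseteq C_k$ and $\zeta\in[-1,1]$, define
\begin{align*}
Q_H(\zeta,y)&=\sum_{j\in H}\rho(x_j,y)+10n_k\big(2|y-z_k|+\zeta(y-z_k)\big),\\
\mu_H(\zeta)&=\min_{y\in\mathbb R}Q_H(\zeta,y).
\end{align*}
As a function of $y$, $Q_H$ is concave between consecutive points of $P$, and it increases as $y$ moves away from the convex hull of $P$. So the minimum is attained in $P$. Let $Y_H(\zeta)$ be the leftmost minimizer in $P$.

The function $\mu_H$ is a minimum of finitely many affine functions with distinct slopes. It is therefore concave and piecewise linear. For all but finitely many $\zeta$, the minimizer in $P$ is unique and
\begin{equation}\label{eq:der}
\frac{d}{d\zeta}\mu_H(\zeta)=10n_k\,(Y_H(\zeta)-z_k).
\end{equation}
We disregard the exceptional values. By concavity, $Y_H$ is nonincreasing in $\zeta$.

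Draw $\zeta\in[-1,1]$ and an agent $J\in C_k$ uniformly and independently. The \emph{site} of the group is
$$X_H=\begin{cases}x_J&\text{if }J\in H,\\ Y_H(\zeta)&\text{otherwise.}\end{cases}$$
We use two potentials,
$$\lambda(H)=\E[\mu_H(\zeta)]\qquad\text{and}\qquad \phi(H)=\frac{\mu_H(-1)+\mu_H(1)}2 .$$
The next two lemmas show that $\lambda$ bounds the cost of the site and that $\phi$ bounds the gain from a false claim.

\begin{lemma}\label{lem:site}
For every $H\subseteq C_k$,
\begin{enumerate}
\item[(a)] $0\le\phi(H)\le\lambda(H)\le n_kL$;
\item[(b)] $\E\, d(X_H,z_k)\le\lambda(H)/(10n_k)$;
\item[(c)] $\E\big[\sum_{i\in H}\rho(x_i,X_H)+\sum_{i\in C_k\setminus H}d(x_i,X_H)\big]\le V_k+2\lambda(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $\mu_H$ is concave and $0\le\mu_H(\zeta)\le Q_H(\zeta,z_k)\le n_kL$.

Fix $\zeta$, and write $Y=Y_H(\zeta)$, $S=\sum_{j\in H}\rho(x_j,Y)$ and $R=n_k\,d(Y,z_k)$. Then $S+10R\le\mu_H(\zeta)$. Averaging over $J$, we have $\E_J\,\rho(X_H,Y)=S/n_k$, and so $\E_J\,d(X_H,Y)\le S/(70n_k)$ by \eqref{eq:rho}. Hence
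$$\E_J\,d(X_H,z_k)\le \frac{R+S/70}{n_k}\le\frac{\mu_H(\zeta)}{10n_k}.$$
Averaging over $\zeta$ gives (b).

For (c), use $\rho(x_i,X_H)\le\rho(x_i,Y)+\rho(Y,X_H)$ for $i\in H$, and $d(x_i,X_H)\le a_i+d(z_k,Y)+\rho(Y,X_H)$ for $i\notin H$. The sum in (c) is then at most $S+V_k+R+n_k\rho(X_H,Y)$. Its average over $J$ is at most $V_k+2S+R\le V_k+2\mu_H(\zeta)$. \qed
\end{proof}

\begin{lemma}\label{lem:add}
Let $i\in C_k\setminus H$ and $H'=H\cup\{i\}$, and use the same $(\zeta,J)$ for both sets. Then
\begin{enumerate}
\item[(a)] $d(x_i,X_{H'})\le d(x_i,X_H)$ with probability one;
\item[(b)] $0\le\lambda(H')-\lambda(H)\le\E\,\rho(x_i,Y_H)\le L$;
\item[(c)] $\E\,d(x_i,X_H)-\E\,d(x_i,X_{H'})\le\frac{18}{n_kL}\big(\phi(H')-\phi(H)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Y=Y_H$, $Y'=Y_{H'}$, $\delta=\mu_{H'}-\mu_H$ and $\Delta=\phi(H')-\phi(H)$. The optimality of $Y$ and $Y'$ gives
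\begin{equation}\label{eq:sand}
0\le\rho(x_i,Y')\le\delta(\zeta)\le\rho(x_i,Y),
\end{equation}
which proves (b). If $Y'\ne Y$, the second inequality is strict because $Y$ is the unique minimizer in $P$. Thus either $Y'=Y$ or $Y'$ is strictly closer to $x_i$. This proves (a) when $J\notin H'$. When $J\in H$ the two sites agree, and when $J=i$ we have $X_{H'}=x_i$.

We turn to (c). Since $Y'$ is no farther from $x_i$ than $Y$ is, we have $Y'\le Y$ when $Y>x_i$, and $Y'\ge Y$ when $Y\le x_i$. By \eqref{eq:der}, the derivative of $\delta$ is $10n_k(Y'-Y)$. As $Y$ is nonincreasing in $\zeta$, the function $\delta$ is first nonincreasing and then nondecreasing, where either phase may be empty. It is also nonnegative. So both its maximum and its total variation on $[-1,1]$ are at most $\delta(-1)+\delta(1)=2\Delta$. The density of $\zeta$ is $1/2$, so with \eqref{eq:rho} and \eqref{eq:sand} we get
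$$\E\,d(Y,Y')\le\frac{\Delta}{10n_k},\qquad \E\,d(x_i,Y')\le\frac{2\Delta}{70}.$$
The difference $d(x_i,X_H)-d(x_i,X_{H'})$ is at most $d(Y,Y')$ when $J\ne i$, and at most $d(Y,Y')+d(x_i,Y')$ when $J=i$. Its expectation is therefore at most $\big(\frac1{10}+\frac2{70}\big)\frac{\Delta}{n_k}=\frac{18\Delta}{n_kL}$. \qed
\end{proof}

\smallskip\noindent\textbf{The lottery of an assignment.}
Let $W=n_2L$. The \emph{score} of an assignment is $\Lambda=\max\{\lambda(H_1),\lambda(H_2)\}$. If $\Lambda\le2W$, put
$$\epsilon_k=\frac{\Lambda}{2n_kL},\qquad \eta_k=\frac{\phi(H_k)}{2n_kL}.$$
Then $0\le\eta_k\le\epsilon_k\le1$ by Lemma~\ref{lem:site}(a). The \emph{lottery} of the assignment locates the facility of $C_k$ as follows, independently for $k=1,2$:
\begin{itemize}
\item with probability $1-\epsilon_k$, at the site $X_{H_k}$;
\item with probability $\epsilon_k-\eta_k$, at distance $3$ from $z_k$ towards the other group;
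\item with probability $\eta_k$, at distance $39$ from $z_k$ towards the other group.
\end{itemize}
In the last two cases we say that the facility is \emph{displaced}.

In every outcome, an agent of $C_k$ is within distance $40$ of her local facility, and her distance $b$ to the remote facility lies in $[98,L]$. So a matched agent always pays her distance to the local facility. A displaced local facility is at distance at least $2$ from her, and $2\alpha>L$. So when the local facility is displaced, a mismatched agent pays exactly $b$, whether the displacement is $3$ or $39$.

\begin{lemma}\label{lem:fixed}
Fix an assignment and an agent $i\in C_k$. Consider two report profiles that differ only in that $i$ is a claimant in the second but not in the first. Let $\Lambda$ and $\Lambda'$ be the scores, and suppose that $\Lambda\le W$. Then $\Lambda\le\Lambda'\le 2W$, so both lotteries are defined. If $i$ is matched, she weakly prefers the first lottery. If she is mismatched, she weakly prefers the second.
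\end{lemma}
\begin{proof}
Let $H$ and $H'=H\cup\{i\}$ be the sets of claimants in $C_k$, and let $\epsilon,\eta$ and $\epsilon',\eta'$ be the corresponding probabilities for $C_k$. By Lemma~\ref{lem:add}(b),
\begin{equation}\label{eq:score}
0\le\Lambda'-\Lambda\le\E\,\rho(x_i,Y_H)\le L\le W .
\end{equation}
Hence $\Lambda'\le2W$ and $\epsilon\le\epsilon'$. Also $\epsilon\le1/2$, because $\Lambda\le W\le n_kL$.

\textbf{Case 1.} Agent $i$ is matched. Let $w\ge2$ be her distance to the nearer displaced position of her local facility. Her cost in the first lottery is
$$(1-\epsilon)\,\E\,d(x_i,X_H)+\epsilon w+36\eta .$$
Since $d(x_i,X_{H'})\le2\le w$ and $\epsilon'\ge\epsilon$, her cost in the second is at least
$$(1-\epsilon)\,\E\,d(x_i,X_{H'})+\epsilon w+36\eta' .$$
We have $36(\eta'-\eta)=\frac{18}{n_kL}(\phi(H')-\phi(H))\ge0$, so the claim follows from Lemma~\ref{lem:add}(c).

\textbf{Case 2.} Agent $i$ is mismatched. The claimants in the other group are the same in both profiles. For the remote facility, passing to the second lottery therefore only moves probability from its site to its displaced position at distance $3$, which is closer to $x_i$. This cannot hurt her. As the two facilities are located independently, it suffices to compare the lotteries for a fixed remote distance $b\le L$.

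Let $h(y)=\min\{\alpha d(x_i,y),b\}$, and note that $h(y)\ge\frac bL\rho(x_i,y)$. Her cost is $(1-\epsilon)\E\,h(X_H)+\epsilon b$ in the first lottery, and at most $(1-\epsilon)\E\,h(X_{H'})+\epsilon' b$ in the second. By Lemma~\ref{lem:add}(a), $h(X_{H'})\le h(X_H)$. On the event $J=i$, we have $h(X_{H'})=0$ and $h(X_H)=h(Y_H)$. So the first cost minus the second is at least
$$\frac{1-\epsilon}{n_k}\,\E\,h(Y_H)-(\epsilon'-\epsilon)b\ \ge\ \frac{b}{2n_kL}\Big(\E\,\rho(x_i,Y_H)-(\Lambda'-\Lambda)\Big),$$
which is nonnegative by \eqref{eq:score}. \qed
\end{proof}

The next lemma lets us compare the lotteries of different assignments.

\begin{lemma}\label{lem:sep}
Consider any reports and any assignment with score at most $2W$. In its lottery, the expected cost of $i\in C_k$ is at most $a_i+67\epsilon_k$ if she is matched, and at least $a_i+69\epsilon_k$ if she is mismatched.
\end{lemma}
\begin{proof}
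By Lemma~\ref{lem:site}(b), $\E\,d(X_{H_k},z_k)\le\Lambda/(10n_k)=28\epsilon_k$. By the triangle inequality through $z_k$, a matched agent pays at most $a_i+28\epsilon_k+39\epsilon_k$. A mismatched agent pays at least $d(x_i,X_{H_k})$ when the local facility is at its site, and at least $98$ otherwise. Since $a_i\le1$, her expected cost is at least
$$(1-\epsilon_k)(a_i-28\epsilon_k)+98\epsilon_k\ \ge\ a_i-\epsilon_k-28\epsilon_k+98\epsilon_k ,$$
which equals $a_i+69\epsilon_k$. \qed
\end{proof}

When both scores are large, it is better to give both facilities to the larger group. Let $\epsilon^*=\frac{W}{2n_1L}\le\frac12$. The \emph{merged lottery} locates both facilities at $z_1$ with probability $1-\epsilon^*$, and both at $(z_1+z_2)/2$ with probability $\epsilon^*$. The distance from $i\in C_1$ to this midpoint lies in $[69-a_i,69+a_i]$. Whatever her preference, we thus have
\begin{equation}\label{eq:merge}
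a_i+67\epsilon^*\ \le\ \E[c_i]\ \le\ a_i+69\epsilon^*\qquad\text{in the merged lottery.}
\end{equation}

\begin{mechanism}\label{mec:sum}
If $\alpha\le255$ or $z_1=z_2$, return $\langle z_1,z_2\rangle$. Otherwise, choose the assignment with the smaller score. If that score is at most $W$, run its lottery. If not, run the merged lottery.
\end{mechanism}

All positions used lie in $[x_1,x_n]$. The output distribution can be computed in polynomial time, since each $\mu_H$ is the lower envelope of at most $n$ lines.

\begin{theorem}\label{thm:sum}
For $\Gamma^\alpha$ with public locations and private preferences, Mechanism~\ref{mec:sum} is SP in expectation and $\min\{\alpha,255\}$-approximate under the total cost objective.
\end{theorem}
\begin{proof}
If $\alpha\le255$, the claim follows from Proposition~\ref{prop}. If $z_1=z_2$, the reports are ignored and each agent pays $a_i$, which is optimal. Assume that neither holds.

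\smallskip\noindent\emph{Strategyproofness.}
Agents outside $C_1\cup C_2$ have no influence. Let $i\in C_k$ be matched under $A$ and mismatched under $B$. Let $\Lambda_A,\Lambda_B$ be the scores when she is truthful, and $\Lambda_A',\Lambda_B'$ the scores when she misreports. By $(*)$ and Lemma~\ref{lem:add}(b), $\Lambda'_A\ge\Lambda_A$ and $\Lambda'_B\le\Lambda_B$.

Suppose first that the mechanism makes the same choice among $A$, $B$ and the merged lottery under both reports. Then she does not gain, by Lemma~\ref{lem:fixed} or because the merged lottery is fixed.

Otherwise, the inequalities between the scores leave only the three changes below. Note that $\lambda(H_2)\le W$ always holds, by Lemma~\ref{lem:site}(a). So the merged lottery is chosen exactly when $\lambda(H_1)>W$ under both assignments, and only agents of $C_1$ can cause a change to or from it.

\textbf{Case 1.} From $A$ to $B$. Here $\Lambda_A\le\Lambda_B$ and $\Lambda_B'\le W$. By Lemma~\ref{lem:fixed}, the lottery of $B$ is defined under her truthful report, and her cost after misreporting is at least her cost in that lottery. By Lemma~\ref{lem:sep}, her cost after misreporting is thus at least
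\begin{equation}\label{eq:lie}
a_i+\frac{69\Lambda_B}{2n_kL}.
\end{equation}
Her truthful cost is at most $a_i+67\Lambda_A/(2n_kL)$, which is no larger.

\textbf{Case 2.} From the merged lottery to $B$. Here $k=1$ and $\Lambda_B'\le W<\Lambda_B$. The lower bound \eqref{eq:lie} holds for the same reason, and it exceeds $a_i+69\epsilon^*$. By \eqref{eq:merge}, she does not gain.

\textbf{Case 3.} From $A$ to the merged lottery. Here $k=1$ and $\Lambda_A\le W$. By Lemma~\ref{lem:sep}, her truthful cost is at most $a_i+67\epsilon^*$. By \eqref{eq:merge}, she does not gain.

\smallskip\noindent\emph{Approximation ratio.}
Let all reports be truthful, and let $\Lambda^*$ be the minimum of $W$ and the two scores. We first show that
\begin{equation}\label{eq:cost}
\E[SC]\le140V_0+V_1+V_2+5\Lambda^* .
\end{equation}
Both facilities are always within $139$ of each of $z_1$ and $z_2$. An outside agent has $a_i>1$, so she pays at most $a_i+139\le140a_i$.

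Suppose that the lottery of an assignment is run, so that its score is $\Lambda^*$. By Lemma~\ref{lem:site}(c), the outcomes in which the facility of $C_k$ is at its site contribute at most $V_k+2\Lambda^*$ to the expected cost of $C_k$. The other outcomes contribute at most $\epsilon_kn_kL=\Lambda^*/2$. Summing over $k$ gives \eqref{eq:cost}. If the merged lottery is run, then $\Lambda^*=W$. Group $C_1$ pays at most $V_1+69n_1\epsilon^*\le V_1+W$, and group $C_2$ pays at most $n_2L=W$. So \eqref{eq:cost} holds again.

Next we show that
\begin{equation}\label{eq:opt}
\Lambda^*\le20(V_1+V_2)+23\,OPT .
\end{equation}
Fix an optimal solution, and let $c_i^*$ be the cost of agent $i$ in it. If some $z_k$ is at distance at least $69$ from both facilities, then $OPT\ge68n_k$, and so $W\le140n_k\le3\,OPT$.

Otherwise, each $z_k$ has a facility at a point $o_k$ with $d(o_k,z_k)<69$. These two facilities are distinct, so they define an assignment. Every agent of $C_k$ is more than $68$ away from her remote facility. Hence, for $i\in H_k$,
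$$c_i^*\ge\min\{\alpha d(x_i,o_k),68\}\ge\rho(x_i,o_k)/3 .$$
Moreover, $o_k$ is the facility location nearest to $z_k$, so $d(z_k,o_k)\le a_i+c_i^*$ for every $i\in C_k$. Since $\E[\zeta]=0$, we obtain
\begin{align*}
\lambda(H_k)\le\E\,Q_{H_k}(\zeta,o_k)&=\sum_{i\in H_k}\rho(x_i,o_k)+20n_k\,d(z_k,o_k)\\
&\le3\,OPT+20(V_k+OPT).
\end{align*}
This proves \eqref{eq:opt}. Combining \eqref{eq:cost}, \eqref{eq:opt} and \eqref{eq:V} gives
$$\E[SC]\le140V_0+101(V_1+V_2)+115\,OPT\le255\,OPT ,$$
as claimed. \qed
\end{proof}

\subsection{A Lower Bound for Both Objectives}\label{sec:lb}
Both mechanisms occasionally place a facility far from the agents it is meant to serve. We now show that occasional bad outcomes cannot be avoided. The instances are those used for deterministic mechanisms in \cite{CLW}, and the proof adapts the argument given there.

\begin{theorem}\label{thm:univ}
For $\Gamma^\alpha$ with private preferences and four agents, every mechanism that is SP in expectation has a profile on which, with positive probability, its output is at least $\alpha/2$ times the optimum in maximum cost and at least $\alpha/4$ times the optimum in total cost. Every universally SP mechanism has ratio at least $\alpha/6$ for the maximum cost and at least $\alpha/12$ for the total cost.
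\end{theorem}
\begin{proof}
Let $\gamma=\frac1{10\alpha}$ and $\mathbf x=(0,\gamma,1-\gamma,1)$. Consider the preference profiles $(1,1,2,2)$, $(2,1,2,2)$ and $(1,2,2,2)$. In each, locate $F_2$ at $1$ and $F_1$ at the left agent who prefers $F_2$, or at $0$ if there is none. This gives maximum cost $\gamma$ and total cost $2\gamma$. Call an outcome \emph{bad} for a profile if some agent pays at least $\alpha\gamma/2=1/20$.

Suppose that bad outcomes have probability zero on all three profiles. Then, almost surely, one facility is within $1/20$ of each endpoint, and every agent uses the facility on her own side. One of agents 3 and 4 is at least $\gamma/2$ from the right facility, so that facility is $F_2$. In the first profile, the costs of agents 1 and 2 sum to at least $\gamma$, so one of them has expected cost at least $\gamma/2$. If she reports $F_2$, the outcome is not bad for the new profile, so her distance to $F_1$ is less than $\gamma/2$. She gains, which is a contradiction. This proves the first claim.

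In particular, each deterministic SP mechanism has a bad outcome on one of the three profiles. A distribution over such mechanisms therefore has a bad outcome with probability at least $1/3$ on some profile. This proves the second claim. \qed
\end{proof}

For fixed locations, a randomized mechanism that ignores the reports is a distribution over constant mechanisms, so the second claim applies to it. Together with Theorems~\ref{thm:max} and~\ref{thm:sum}, this shows that collecting the preferences improves the best ratio by a factor of $\Theta(\alpha)$ under both objectives.

\section{Beyond Two Facilities}\label{sec:ex}
With three facilities, the model of \cite{CLW} has coefficients $1=\alpha_1\le\alpha_2\le\alpha_3$. An agent at $x$ with ranking $(j_1,j_2,j_3)$ pays $\min_k\alpha_k\,d(x,y_{j_k})$. Agents and facilities lie in $[0,1]$ as before. An agent who makes a false claim may now have a cheaper fallback than one who makes a true claim, so displacing a facility can hurt the wrong agent. We show that Theorem~\ref{thm:sum} does not extend.

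\begin{theorem}\label{thm:three}
Let $t\ge3$. For three facilities on $[0,1]$ with coefficients $(1,t,t^3)$, public locations and private preferences, every mechanism that is SP in expectation has ratio at least $t/60$ under the total cost objective, on instances with $O(t^3)$ agents.
\end{theorem}
\begin{proof}
Rescale the interval to $[0,t^2]$, and let $M=\lceil 8t^3\rceil$. Agents 1 and 2 are at $0$ and $1$, with ranking $(1,2,3)$. There are two further groups.
\begin{itemize}
\item Group $G_2$ has, at each of the points $2$ and $2+1/M$, exactly $M$ agents with ranking $(2,1,3)$ and $M$ with ranking $(2,3,1)$.
\item Group $G_3$ has, at each of the points $t^2-1/M$ and $t^2$, exactly $M$ agents with ranking $(3,1,2)$ and $M$ with ranking $(3,2,1)$.
\end{itemize}
We also consider the two profiles in which one of agents 1 and 2 has ranking $(3,1,2)$ instead. In all three profiles $OPT\le5$: locate $F_2$ at $2$, $F_3$ at $t^2$, and $F_1$ at the agent whose ranking was changed, or at $0$ if there is none.

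Let $I_2=[\frac74,\frac94]$ and $I_3=[t^2-\frac14,t^2]$. Call an outcome \emph{regular} if $y_2\in I_2$ and $y_3\in I_3$. We claim that every other outcome has total cost at least $t^3$. An agent of $G_j$ who uses a facility outside $I_j$ pays at least $1/8\ge t^3/M$. So the claim holds if some $I_j$ contains no facility.

Suppose that some $I_j$ contains exactly one facility and that it is not $F_j$. The agents of $G_j$ who rank this facility last form $M$ pairs, with the two members of each pair $1/M$ apart. Each pair pays at least $t^3/M$, whether both members use this facility or one uses another. So the claim holds here too. In the remaining case, one interval contains only its own facility, and the other contains either only its own facility or both remaining facilities. Such an outcome is regular. This proves the claim.

Now let a mechanism be SP in expectation and $r$-approximate. On each of the three profiles, its outcome is irregular with probability at most $5r/t^3$. For $i\in\{1,2\}$, write $d_j=d(x_i,y_j)$. In a regular outcome,
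$$\frac34\le d_2\le\frac94,\qquad d_3\ge t^2-\frac54\ge\frac{t^2}2 .$$
In a regular outcome of the original profile, each of agents 1 and 2 pays at least $\min\{d_1,1\}$, so their costs sum to at least $1$. One of them, say $i$, thus has expected cost at least $\frac12(1-5r/t^3)$.

Let her report $(3,1,2)$. Denote by $c$ her true cost and by $c'$ her cost under the reported ranking. In a regular outcome,
$$c\le\min\{d_1,\,9t/4\},\qquad c'=\min\{d_3,\,td_1,\,t^3d_2\}\ge\min\{td_1,\,t^2/2\},$$
so $c\le\frac9{2t}c'$. In every outcome, $c\le t^2$. The approximation ratio on the new profile gives $\E[c']\le5r$. By strategyproofness,
$$\frac12\Big(1-\frac{5r}{t^3}\Big)\le\E[c]\le\frac9{2t}\cdot5r+t^2\cdot\frac{5r}{t^3}=\frac{55r}{2t}.$$
Hence $1\le 55r/t+5r/t^3\le60r/t$. \qed
\end{proof}

\section{Conclusion}
For two facilities on a line with public locations, private ordinal preferences cost only a constant factor under either cost objective, provided that strategyproofness is required in expectation. The loss of order $\alpha$ returns if the mechanism ignores the preferences, must be universally SP, or must be good in every outcome. The best constants remain open, and we expect $255$ to be far from tight. We have not addressed manipulation by coalitions. For three facilities and the total cost, the worst-case dependence on $\alpha_3$ lies between $\Omega(\alpha_3^{1/3})$ and the upper bound $\alpha_3$ of \cite{CLW}. We do not know whether the maximum cost admits a constant ratio with three or more facilities.

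\end{document}
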